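\documentclass[a4paper,10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eop}{\hspace*{\fill}$\Box$}

\begin{document}

\begin{center}
{\Large\bf Exact asymptotics and shortest honest confidence intervals for the density of regression errors using estimated residuals}

\medskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $Y=m(X)+\eps$, where the $d$-dimensional covariate $X$ is independent of $\eps$, and where $m$ and the error density $f$ are twice differentiable. We first replace the error bound of Samb (2011) for the leave-one-out kernel estimator of $f(e)$ by an exact expansion with a normal limit. It holds in every dimension, with no relation between the two bandwidths. We then determine how small an error bound can be if it is computed from the data and is valid over the whole model. When the true $f$ has three derivatives, the answer is $n^{-\kappa_d}$ up to logarithms, where $\kappa_d=2/5$ for $d\le6$, $\kappa_d=4/(d+4)$ for $7\le d\le12$, and $\kappa_d=(6d+20)/\{(d+4)(d+11)\}$ for $d\ge13$. The lower bound holds at standard normal errors. In the last regime, the confidence interval is polynomially shorter than the minimax squared error for estimating $m$.
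\end{abstract}

\section{Introduction}

We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in\R^d\times\R$ satisfying
\begin{equation}
Y=m(X)+\eps .
\end{equation}
The error $\eps$ is centered, is independent of $X$ and has density $f$. Both $m$ and $f$ are unknown and twice differentiable, and the target is the value $f(e)$ at a given point. If the errors were observed, a kernel estimator would converge at the rate $n^{-2/5}$. As only residuals are available, two questions arise. What error does the estimation of $m$ add? And what accuracy can be guaranteed from the sample itself?

Residual-based estimators of the error distribution function are studied by Akritas and Van Keilegom (2001) and by Neumeyer and Van Keilegom (2010). For the density and $d=1$, Efromovich (2005) shows that residuals can do as well as the true errors in integrated risk, and Plancade (2009) bounds the pointwise risk in terms of the oracle risk and the regression risk. Gy\"orfi and Walk (2013) prove that a partitioning estimator of $m$ does not affect the rate for a compactly supported $f$ when $d\le3$. Our starting point is Samb (2011), who uses leave-one-out Nadaraya--Watson residuals with a first-step bandwidth $b_0$ and a second-step bandwidth $b_1$. The main theorem of that paper bounds the squared error by the oracle term plus a remainder $R_n(b_0,b_1)$, which contains negative powers of $b_1$ up to $b_1^{-7}$. With the bandwidths recommended there, it gives the rate $n^{-2/5}$ for $d\le2$ and a normal limit for $d=1$.

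We make two contributions. The first is the exact form of this remainder. Its leading terms do not involve $b_1$, and the stochastic part has the oracle normal limit even when the errors in the residuals are much larger than $b_1$. We deduce the optimal $b_0$ with its constant, both for Samb's estimator and for its version with centered residuals.

The second contribution is an optimal computable error bound, that is, a confidence interval that is honest in the sense of Li (1989). For observed errors, Low (1997) shows that an interval valid for all twice differentiable densities cannot have a shorter order at a smoother density. With residuals we find that this remains true, up to logarithms, for $d\le12$, and that it fails for $d\ge13$. At smooth densities the optimal length is $n^{-\kappa_d}$ up to logarithms, where
\begin{equation}\label{kappa}
\kappa_d=\frac25\quad(d\le6),\qquad
\kappa_d=\frac4{d+4}\quad(7\le d\le12),\qquad
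\kappa_d=\frac{6d+20}{(d+4)(d+11)}\quad(d\ge13).
\end{equation}
We know of no earlier result on the optimal length in this problem.

Several tools are borrowed. Bounding an error by a second-order $U$-statistic is the approach of Robins and van der Vaart (2006). Pairs of close covariates are used for variance estimation by Robins, Li, Tchetgen and van der Vaart (2008) and by Shen, Gao, Witten and Han (2020). Aronow and Lopatto (2026) and Dobriban, Mukherjee, Robins and Wang (2026) correct such pairs for the local trend. We treat them like the replicated measurements of Delaigle, Hall and Meister (2008). Our central limit theorem uses the method of Stein (1972) and Tikhomirov (1980). The lower bound hides a feature of the noise behind a random regression function, as in Wang, Brown, Cai and Levine (2008), and uses the second moment method for mixtures (Ingster and Suslina, 2003).

Section 2 defines the procedures and Section 3 lists the assumptions. The results are in Section 4 and are discussed in Section 5. Section 6 and the appendix contain the proofs.

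\section{Construction of the estimators and notations}

\subsection{The two-step estimators}

Fix a trimming set $\mathcal X_0$. Let $I=\{i:X_i\in\mathcal X_0\}$ and $n_0=|I|$, and write $\av(\cdot)$ for an average over $i\in I$. For $i\in I$ put $w_{ii}=0$ and
\[
w_{ij}=\frac{K_0((X_j-X_i)/b_0)}{\sum_{l\ne i}K_0((X_l-X_i)/b_0)}\quad(j\ne i),
\qquad
\widehat\eps_i=Y_i-\sum_jw_{ij}Y_j .
\]
Any ratio with a zero denominator is set to zero. The estimator of Samb (2011) and its centered version are
\[
\widehat f_n(e)=\frac1{n_0b_1}\sum_{i\in I}K_1\Big(\frac{\widehat\eps_i-e}{b_1}\Big),
\qquad
\widehat f^{\,c}_n(e)=\widehat f_n\big(e+\av(\widehat\eps_i)\big).
\]

\subsection{An estimator with a computable error bound}\label{sec:ci}

Here $X\in[0,1]^d$ and $n$ is large. Set
\[
\ell=\ln n,\qquad b=1/\lceil(n/\ell)^{1/(d+4)}\rceil,\qquad\delta=b^2 ,
\]
and partition $[0,1]^d$ into cubes of side $b$. Divide the first half of the sample into $\lceil16\ell\rceil$ blocks of equal size, discarding any remainder. For each block and each cube, with lower corner $x_0$, regress $Y$ on $(1,(X-x_0)/b)$ by least squares, taking zero if the fit is singular. Then take the coordinatewise median of the coefficients over the blocks, a device due to Nemirovsky and Yudin (1983). This gives a piecewise affine function $\check m$.

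Let $r_i=Y_i-\check m(X_i)$ for the $\nu=\lfloor n/2\rfloor$ observations of the second half, and let $\overline r$ and $\overline{r^2}$ be their first two empirical moments. Fix a real even Schwartz function $\Psi$ whose Fourier transform equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Write
\[
\Psi_t=t^{-1}\Psi(\cdot/t),\qquad \widehat p_t(u)=\nu^{-1}\sum_i\Psi_t(u-r_i).
\]
We define an estimator $\check f_n(e)$ and a radius $\widehat\rho_n$.

\medskip\noindent{\it Case $d\le12$.} With $h=\max(\delta,n^{-1/5})$, let
\[
\check f_n(e)=\widehat p_h(e)+\overline r\,\widehat p_h'(e),\qquad\widehat\rho_n=\ell h^2 .
\]

\noindent{\it Case $d\ge13$.} Put $h_0=n^{-\kappa_d/2}$ and divide each cube into small cubes of side $a=b/\lceil\delta/h_0\rceil$. Write $x\sim x'$ if $x$ and $x'$ lie in the same small cube. For a symmetric function $H(y,y')$, define on the second half of the sample
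\[
U(H)=\frac{a^{-d}}{\nu(\nu-1)}\sum_{i\ne i'}\one(X_i\sim X_{i'})H(r_i,r_{i'}).
\]
The estimator is
\[
\check f_n(e)=\widehat p_\delta(e)+\overline r\,\widehat p_\delta'(e)
+\Big(\overline r^{\,2}-\frac{\widehat\mu_2}2\Big)\widehat p_\delta''(e),
\qquad
\widehat\mu_2=\overline{r^2}-\frac{U\big((y-y')^2/2\big)}{U(1)} .
\]
Let $t_j=2^{-j}\delta$, let $J$ be the largest integer with $t_J\ge\ell h_0$, and put $h=t_J$. Define
\begin{gather*}
\Lambda_0=\delta^3\Psi_\delta''',\qquad\Lambda_j=\Psi_{t_j}-\Psi_{t_{j-1}}\quad(1\le j\le J),\qquad
\omega(u)=(1+|u-e|/\delta)^{-2},\\
H_j(y,y')=\int\omega(u)\Lambda_j(u-y)\Lambda_j(u-y')\,du,\qquad U_j=U(H_j).
\end{gather*}
The statistic $U_j$ measures the oscillation of $f$ at scale $t_j$ near $e$. It can do so for $t_j\ll\delta$ because two residuals from the same small cube carry almost the same regression error. With $x^+=\max(x,0)$, the radius is
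\[
\widehat\rho_n=\ell\big(h^2+\min(\widehat S,\delta^2)\big),\qquad
\widehat S=\sum_{j=0}^J(U_j^+/t_j)^{1/2}.
\]

Below, $C$ and $c$ are positive constants that do not depend on $n$ and may change from line to line. Inequalities are asserted for $n$ large enough.

\section{Assumptions}

Throughout, $\eps$ is centered and independent of $X$. The two-step estimators are studied under the following conditions.

\medskip\noindent$\bf(A_1)$ {\it $\mathcal X_0$ is a bounded Borel set and $p_0=\Pb(X\in\mathcal X_0)>0$. On a neighborhood of the closure of $\mathcal X_0$, $X$ has a positive, continuously differentiable density $g$, and $m$ is twice continuously differentiable.}

\smallskip\noindent$\bf(A_2)$ {\it $\sigma^2=\E\eps^2<\infty$, and $f$, $f'$, $f''$ are bounded and continuous.}

\smallskip\noindent$\bf(A_3)$ {\it The kernels are even and integrate to one. $K_0$ is continuous with support in $[-1/2,1/2]^d$, and $K_1$ is Lipschitz with compact support.}

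\smallskip\noindent$\bf(A_4)$ {\it $b_0\to0$, $b_1\to0$, $nb_0^d/\ln n\to\infty$ and $nb_1\to\infty$.}

\medskip
The boundedness of $\mathcal X_0$ and the positivity of $g$ on its closure serve only to make the usual kernel estimates uniform over $\mathcal X_0$, which Samb (2011) also needs. Otherwise these conditions are weaker than those of that paper. It requires six moments, two derivatives of $g$, three derivatives of $K_1$, and the bandwidth conditions $nb_0^{\max(d+2,2d)}/\ln n\to\infty$ and $n^{d+8}b_1^{7(d+4)}\to\infty$.

For confidence intervals we fix $L\ge4$ and let $\mathcal P_2$ be the set of triples $(g,m,f)$ satisfying the next condition.

\medskip\noindent$\bf(A_5)$ {\it $X$ has a density $g$ on $[0,1]^d$ with $1/L\le g\le L$. The functions $m$ and $f$ and their derivatives up to order two are continuous and bounded by $L$, and $\E\eps^4\le L$.}

\medskip\noindent
Let $\mathcal P_3$ be the subset of $\mathcal P_2$ on which $f''$ is Lipschitz with constant $L$. It places no further restriction on $m$ or $g$, and it allows the standard normal density $\varphi$.

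\section{Main results}

\subsection{Pointwise expansion}

Put $\mu_K=\int v^2K_1(v)\,dv$ and
\[
\mathcal B(x)=\int\Big\{\frac12z^\top\nabla^2m(x)z+\frac{(z^\top\nabla m(x))(z^\top\nabla g(x))}{g(x)}\Big\}K_0(z)\,dz .
\]
Let $B_1$ and $B_2$ be the mean and the variance of $\mathcal B(X)$ given $X\in\mathcal X_0$, and set
\[
A=\sigma^2\,\E\Big[\frac1{g(X)}\,\Big|\,X\in\mathcal X_0\Big]\int K_0^2,\qquad
v(e)=\frac{f(e)}{p_0}\int K_1^2 .
\]

\begin{thm}\label{T1}
Under ${\rm(A_1)}$--${\rm(A_4)}$, for every $d\ge1$ and $e\in\R$,
\[
\widehat f_n(e)-f(e)=f'(e)B_1b_0^2+\frac{f''(e)}2\Big(\mu_Kb_1^2+\frac A{nb_0^d}\Big)+\frac{Z_n}{\sqrt{nb_1}}
+o_\Pb\Big(b_0^2+b_1^2+\frac1{nb_0^d}\Big).
\]
If also $nb_1^2\to\infty$, then
\[
\widehat f_n^{\,c}(e)-f(e)=\frac{f''(e)}2\Big(B_2b_0^4+\mu_Kb_1^2+\frac A{nb_0^d}\Big)+\frac{Z_n^c}{\sqrt{nb_1}}
+o_\Pb\Big(b_0^4+b_1^2+\frac1{nb_0^d}\Big).
\]
Both $Z_n$ and $Z_n^c$ converge in distribution to $N(0,v(e))$.
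\end{thm}

Under Samb's bandwidth conditions, $1/(nb_0^d)=o(b_0^2)$. Thus every term of $R_n(b_0,b_1)$ other than $b_0^4$ can be deleted from Theorem 4.1 of Samb (2011).

\subsection{Optimal first-step and second-step bandwidths}

We say that a random sequence has exact order $a_n$ if it is $O_\Pb(a_n)$ and is not $o_\Pb(a_n)$ along any subsequence.

\begin{thm}\label{T2}
Assume ${\rm(A_1)}$--${\rm(A_4)}$, $\mu_K>0$, $f(e)>0$ and $f''(e)\ne0$.
\begin{enumerate}
\item If $B_1f'(e)f''(e)>0$, then $\widehat f_n(e)-f(e)$ has exact order $b_0^2+(nb_0^d)^{-1}+b_1^2+(nb_1)^{-1/2}$. The leading bias is smallest in absolute value at
\[
b_0=\Big(\frac{dAf''(e)}{4B_1f'(e)\,n}\Big)^{1/(d+2)},
\]
and the best rate is $n^{-2/5}+n^{-2/(d+2)}$.
\item If $B_2>0$ and $nb_1^2\to\infty$, then $\widehat f_n^{\,c}(e)-f(e)$ has exact order $b_0^4+(nb_0^d)^{-1}+b_1^2+(nb_1)^{-1/2}$. The leading bias is smallest in absolute value at
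\[
b_0=\Big(\frac{dA}{4B_2\,n}\Big)^{1/(d+4)},
\]
and the best rate is $n^{-2/5}+n^{-4/(d+4)}$.
\end{enumerate}
In both cases the best rate is attained with $b_1\asymp n^{-1/5}$.
\end{thm}

If $B_1\ne0$, the sign condition in the first part holds on a nonempty open set of points $e$, because $(f')^2$ is not monotone.

For $d\ge3$, Samb (2011) states the rate $n^{-6/(2d+11)}$, with $b_0\asymp n^{-3/(2d+11)}$. This bandwidth violates the condition $nb_0^{2d}/\ln n\to\infty$ of that paper. At the points covered by Theorem \ref{T2}, the true rate of $\widehat f_n$ is faster than the stated one for $d=3,4$, the same for $d=5$, and slower for $d\ge6$. The centered estimator is faster than the stated rate for every $d\ge3$. It reaches $n^{-2/5}$ for $d\le6$, and it needs no undersmoothing in the first step.

\subsection{Asymptotic normality and honest confidence intervals}

Take $b_1\asymp n^{-1/5}$ and $b_0$ of the order given in Theorem \ref{T2}. By Theorem \ref{T1},
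\[
\sqrt{nb_1}\Big(\widehat f_n^{\,c}(e)-f(e)-\tfrac12\mu_Kb_1^2f''(e)\Big)\stackrel d\longrightarrow N(0,v(e))
\]
for $d\le5$, and the same holds for $\widehat f_n$ when $d\le2$. For $d\ge7$ the first-step bias dominates in general, so the normal limit does not by itself yield a confidence interval. The next two theorems treat all dimensions.

\begin{thm}\label{T3}
For every $d\ge1$ and $e\in\R$, the procedure of Section \ref{sec:ci}, which does not use $L$, satisfies
\[
\inf_{\mathcal P_2}\Pb\big(|\check f_n(e)-f(e)|\le\widehat\rho_n\big)\to1 .
\]
Moreover, $\widehat\rho_n\le C(n^{-2/5}+n^{-4/(d+4)})(\ln n)^2$ for every sample, and
\[
\sup_{\mathcal P_3}\E\widehat\rho_n\le Cn^{-\kappa_d}(\ln n)^3 .
\]
\end{thm}

\begin{thm}\label{T4}
Let $d\ge1$, $e\in\R$ and $0\le\alpha<1/2$. Let $\mathcal I_n$ be any intervals computed from the sample such that $\liminf_n\inf_{\mathcal P_2}\Pb(f(e)\in\mathcal I_n)\ge1-\alpha$. Then, for the uniform design and $f=\varphi$,
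\[
\liminf_{n\to\infty}\ \sup_m\ \Pb\big(|\mathcal I_n|\ge cn^{-\kappa_d}(\ln n)^{-6}\big)\ge1-2\alpha ,
\]
where $|\mathcal I_n|$ is the length and $m$ ranges over the functions allowed by ${\rm(A_5)}$.
\end{thm}

Among intervals that are honest over $\mathcal P_2$, the smallest maximal expected length over $\mathcal P_3$ is therefore $n^{-\kappa_d}$, up to logarithms. For $d\ge13$ we have $4/(d+4)<\kappa_d<6/(d+4)$, and $\kappa_d\sim6/d$ as $d\to\infty$.

The last exponent in (\ref{kappa}) has an informal explanation. An oscillation of $f$ of width $h\ll\delta$ and height $h^2$ is blurred out of the distribution of a single residual. It survives in pairs whose covariates are within $h/b$ of each other. There are about $n^2(h/b)^d$ such pairs, and each carries information of order $h^{11}/\delta$. The product equals one at $h\approx n^{-(3d+10)/\{(d+4)(d+11)\}}$, which is polynomially below $\delta$ exactly when $d>12$.

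\section{Conclusion}

For the two-step estimators, the estimation of $m$ leaves the limiting variance unchanged and adds an explicit bias that does not depend on $b_1$. For inference, the best accuracy that can be guaranteed at smooth errors has three regimes, with transitions at $d=6$ and $d=12$. The gain for $d\ge13$ concerns the length at densities with a third derivative, while coverage holds without that derivative. We have not determined the exact logarithmic factor in the optimal length. The interval is designed to attain the rate and has not been tuned for small samples.

\section{Proofs section}

\subsection*{Intermediate lemmas for Theorem \ref{T1}}

Put $N=nb_0^d$. When the denominator of the weights is not zero, $\widehat\eps_i=\eps_i-\Delta_i$, where
\[
\Delta_i=\beta_i+\Sigma_i,\qquad\beta_i=\sum_jw_{ij}(m(X_j)-m(X_i)),\qquad\Sigma_i=\sum_jw_{ij}\eps_j .
\]
Let $\E_n$ denote expectation given the covariates. The first two lemmas assume ${\rm(A_1)}$--${\rm(A_4)}$.

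\begin{lem}\label{L1}
With probability tending to one, the denominators are positive and, for all $i\in I$ and all $j$,
\begin{equation}\label{design}
|w_{ij}|\le\frac CN\one\Big(\|X_i-X_j\|_\infty\le\frac{b_0}2\Big),\quad
\#\{l:\|X_i-X_l\|_\infty\le2b_0\}\le CN,\quad|\beta_i|\le Cb_0 .
\end{equation}
Moreover:
\begin{itemize}
\item[(a)] $\av(\beta_i)=B_1b_0^2+o_\Pb(b_0^2+1/N)$ and $\av\big((\beta_i-b_0^2\mathcal B(X_i))^2\big)=o_\Pb(b_0^4+1/N)$;
\item[(b)] $\av(\Sigma_i)$ and $\av(\beta_i\Sigma_i)$ are $O_\Pb(n^{-1/2})$;
\item[(c)] $N\av(\Sigma_i^2)\to A$ and $N\av\big(\Sigma_i^2\one(|\Sigma_i|>\eta)\big)\to0$ in probability, for every $\eta>0$.
\end{itemize}
\end{lem}

\begin{lem}\label{L2}
Let $K$ be bounded with compact support, and define
\[
F_K(u)=\int K(v)f(u+b_1v)\,dv,\qquad
T_K(u)=\sum_{i\in I}\Big\{\frac1{b_1}K\Big(\frac{\widehat\eps_i-u}{b_1}\Big)-F_K(u+\Delta_i)\Big\}.
\]
Condition on any sequence of designs with positive denominators that satisfies (\ref{design}) and $n_0/n\to p_0$. Then $\E_nT_K(u)^2\le Cn/b_1$ for $|u-e|\le1$. If $u_n\to e$, then
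\[
(b_1/n_0)^{1/2}\,T_{K_1}(u_n)\stackrel d\longrightarrow N\Big(0,f(e)\int K_1^2\Big).
\]
\end{lem}

\subsection*{Intermediate lemmas for Theorems \ref{T3} and \ref{T4}}

From here on, constants and $O_\Pb$ terms that concern Section \ref{sec:ci} are uniform over $\mathcal P_2$. Write $\Delta=\check m-m$.

\begin{lem}\label{L3}
With probability at least $1-1/n$, we have $|\Delta|\le C_0\delta$ and $|\nabla\Delta|\le C_0b$ on every cube of side $b$. The constant $C_0$ depends only on $d$ and $L$.
\end{lem}

\begin{lem}\label{L4}
Let $d\ge13$, and condition on a first half-sample for which the bounds of Lemma \ref{L3} hold. Put $G_j=\Lambda_j*f$ and $\mu_2=\E\Delta(X)^2$. Then $\widehat\mu_2-\mu_2=O_\Pb(h^2)$ and $\E U_j\ge0$. The quantity $S=\sum_{j=0}^J(\E U_j/t_j)^{1/2}$ satisfies
\[
\sum_{j=0}^J\ \sup_{|u-e|\le C_0\delta}|G_j(u)|\le CS,\qquad
\E|\widehat S-S|\le Ch^2,\qquad
S\le C\delta^k\ \text{ on }\mathcal P_k\quad(k=2,3).
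\]
\end{lem}

For the lower bound, fix a real even Schwartz function $\psi$ whose Fourier transform is supported in $\{1\le|t|\le2\}$, with $\psi(0)>0$ and $|\psi|,|\psi'|,|\psi''|\le1$.

\begin{lem}\label{L5}
Let $h=n^{-\kappa_d/2}\ell^{-3}$, $q(y)=h^2\psi((y-e)/h)$ and $z_n=\int\varphi(1+q)$. Then $z_n-1$ and $\int y\varphi(y)q(y)\,dy$ are $O(\exp(-1/(4h^2)))$. Further, there are random smooth functions $m_n$ on $[0,1]^d$ with the following two properties.
\begin{itemize}
\item[(a)] $m_n$ and its derivatives up to order two tend to zero uniformly, in probability.
\item[(b)] Let $P_0$ and $P_1$ be the laws of the sample when $m_n$ is drawn once, the design is uniform, and the variables $Y_i-m_n(X_i)$ are drawn independently from $\varphi$ and from $\varphi(1+q)/z_n$ respectively. Then $\|P_0-P_1\|_{TV}\to0$.
\end{itemize}
\end{lem}

The five lemmas are established in Appendix A.

\subsection*{Proof of Theorem \ref{T1}}

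Write $T=T_{K_1}$ and $F=F_{K_1}$. For every $u$,
\[
\widehat f_n(u)=T(u)/n_0+\av\big(F(u+\Delta_i)\big).
\]
We use this identity at $u=e$ and at $\widehat u=e+\av(\widehat\eps_i)$.

By Lemma \ref{L2}, $\sqrt{nb_1}\,T(e)/n_0$ tends to $N(0,v(e))$. The same holds at $u_n=e-\av(\beta_i)$, which depends only on the design and tends to $e$. Lemma \ref{L1}(b) gives $\widehat u-u_n=O_\Pb(n^{-1/2})$. The function $T$ is Lipschitz, with $T'=-b_1^{-1}T_{K_1'}$ almost everywhere. Hence, for fixed $M$ and $nb_1^2\to\infty$,
\[
\E_n\sup_{|z|\le Mn^{-1/2}}|T(u_n+z)-T(u_n)|
\le\frac{CM}{\sqrt n\,b_1}\Big(\frac n{b_1}\Big)^{1/2}=o\big((n/b_1)^{1/2}\big).
\]
So $\sqrt{nb_1}\,T(\widehat u)/n_0$ has the same normal limit.

It remains to expand $\av(F(e+\theta_i))$, where $\theta_i=\Delta_i$ in the first case and $\theta_i=\Delta_i-\av(\Delta_i)+\av(\eps_i)$ in the second. By Lemma \ref{L1}, up to terms that are $O_\Pb(n^{-1/2})$, we have in the first case
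\[
\av(\theta_i)=B_1b_0^2+o_\Pb(b_0^2+1/N),\qquad\av(\theta_i^2)=A/N+o_\Pb(b_0^2+1/N),
\]
and in the second case
\[
\av(\theta_i)=0,\qquad\av(\theta_i^2)=B_2b_0^4+A/N+o_\Pb(b_0^4+1/N).
\]
Let $\varpi(t)=\sup_{|y-e|\le t}|f''(y)-f''(e)|$, which is bounded and tends to zero with $t$. Taylor's formula gives
\[
\big|F(e+\theta)-F(e)-F'(e)\theta-\tfrac12f''(e)\theta^2\big|\le C\theta^2\varpi(|\theta|+Cb_1).
\]
In both cases $\max_i|\theta_i-\Sigma_i|=o_\Pb(1)$. For each $\eta>0$, the average of these remainders is therefore, with probability tending to one, at most
\[
C\varpi(2\eta)\av(\theta_i^2)+C\av\big(\Sigma_i^2\one(|\Sigma_i|>\eta/2)\big).
\]
This is negligible by Lemma \ref{L1}(c), since $\eta$ is arbitrary. Finally, $F'(e)\to f'(e)$ and $F(e)=f(e)+\frac12\mu_Kb_1^2f''(e)+o(b_1^2)$. The terms of order $n^{-1/2}=o((nb_1)^{-1/2})$ are absorbed in $Z_n$ and $Z_n^c$. \eop

\subsection*{Proof of Theorem \ref{T2}}

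Let $a_n$ be the claimed order. The three bias terms in Theorem \ref{T1} have nonzero coefficients of the same sign, and $v(e)>0$. So every subsequence has a further subsequence along which the error divided by $a_n$ converges in law to $c_1+c_2Z$, with $Z$ standard normal and $(c_1,c_2)\ne(0,0)$. This proves that the order is exact.

The stated values of $b_0$ minimize $|f'(e)B_1|b_0^2+|f''(e)|A/(2nb_0^d)$ and $B_2b_0^4+A/(nb_0^d)$ respectively. The minimum of $b_1^2+(nb_1)^{-1/2}$ has order $n^{-2/5}$ and is reached at $b_1\asymp n^{-1/5}$. These bandwidths satisfy all the assumptions. \eop

\subsection*{Proof of Theorem \ref{T3}}

Condition on a first half-sample for which the bounds of Lemma \ref{L3} hold. Let $t=h$ if $d\le12$ and $t=\delta$ if $d\ge13$. In both cases $h\le t$, $\delta\le t$ and $nh^5\ge1$. Put
\[
F=\Psi_t*f,\qquad p(u)=\E\widehat p_t(u)=\E F(u+\Delta(X)),\qquad\mu_k=\E\Delta(X)^k=O(\delta^k).
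\]
The residuals have a density bounded by $L$. Hence, for $k=0,1,2$,
\begin{equation}\label{noise}
\widehat p_t^{(k)}(e)-p^{(k)}(e)=O_\Pb\big(t^{-k}(nt)^{-1/2}\big)=O_\Pb(t^{-k}h^2),\qquad
\overline r+\mu_1=O_\Pb(n^{-1/2})=O_\Pb(h^2).
\end{equation}
In particular $\widehat p_t^{(k)}(e)=O_\Pb(1)$.

If $d\le12$, then $p(e)-\mu_1p'(e)=F(e)+O(\delta^2)$ and $F(e)=f(e)+O(h^2)$. So $\check f_n(e)-f(e)=O_\Pb(h^2)$, and the theorem follows from $\widehat\rho_n=\ell h^2$.

Let $d\ge13$. By (\ref{noise}) and Lemma \ref{L4},
\[
\check f_n(e)=p(e)-\mu_1p'(e)+(\mu_1^2-\mu_2/2)p''(e)+O_\Pb(h^2).
\]
Let $s=\sup_{|u-e|\le C_0\delta}|F'''(u)|$. At the point $e$, Taylor's formula gives
\[
p=F+\mu_1F'+\tfrac12\mu_2F''+O(\delta^3s),\qquad p'=F'+\mu_1F''+O(\delta^2s),\qquad p''=F''+O(\delta s).
\]
Therefore $\check f_n(e)=F(e)+O(\delta^3s)+O_\Pb(h^2)$. Now $\delta^3F'''=G_0$, and
\[
F(e)+\sum_{j=1}^JG_j(e)=(\Psi_h*f)(e)=f(e)+O(h^2).
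\]
The three bounds on $S$ in Lemma \ref{L4}, with $k=2$, then give
\[
|\check f_n(e)-f(e)|\le CS+O_\Pb(h^2)\le C\min(\widehat S,\delta^2)+O_\Pb(h^2).
\]
Since $\ell\to\infty$, the coverage tends to one uniformly over $\mathcal P_2$.

For every sample, $\widehat\rho_n\le2\ell\delta^2$. On $\mathcal P_3$, Lemmas \ref{L3} and \ref{L4} give the unconditional bound $\E\widehat\rho_n\le C\ell(h^2+\delta^3+1/n)$. This is at most $C\ell^3n^{-\kappa_d}$, because $h\le2\ell h_0$ and $\kappa_d<6/(d+4)$. \eop

\subsection*{Proof of Theorem \ref{T4}}

In the notation of Lemma \ref{L5}, let $\lambda_n$ be the mean of the density $\varphi(1+q)/z_n$, and put
\[
f_1(y)=\varphi(y+\lambda_n)\big(1+q(y+\lambda_n)\big)/z_n .
\]
The quantities $\lambda_n$ and $z_n-1$ are exponentially small. So the centered density $f_1$ satisfies ${\rm(A_5)}$, and $f_1(e)-\varphi(e)\ge ch^2$.

The laws $P_0$ and $P_1$ are mixtures of the models $(1,m_n,\varphi)$ and $(1,m_n+\lambda_n,f_1)$. By Lemma \ref{L5}(a), these belong to $\mathcal P_2$ with probability tending to one. Hence $P_0(\varphi(e)\in\mathcal I_n)$ and $P_1(f_1(e)\in\mathcal I_n)$ are at least $1-\alpha-o(1)$. By Lemma \ref{L5}(b), $\mathcal I_n$ contains both values with $P_0$-probability at least $1-2\alpha-o(1)$. On that event $|\mathcal I_n|\ge ch^2=cn^{-\kappa_d}\ell^{-6}$. Bounding the average over $m_n$ by the supremum over admissible $m$, plus $o(1)$, completes the proof. \eop

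\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix A: Proof of the intermediate results}

\subsection*{Proof of Lemma \ref{L1}}

Apply Bernstein's inequality given $X_i$, and then a union bound. Since $N/\ln n\to\infty$, we obtain the count in (\ref{design}) and, uniformly in $i\in I$,
\[
\widehat g_i:=\frac1N\sum_{j\ne i}K_0\Big(\frac{X_j-X_i}{b_0}\Big)=g(X_i)+o_\Pb(1),\qquad
N\sum_jw_{ij}^2=\frac{\int K_0^2}{g(X_i)}+o_\Pb(1).
\]
The other two bounds in (\ref{design}) follow.

(a) Put $\pi_i=\widehat g_i\beta_i$. Since $K_0$ is even, Taylor's formula gives, uniformly for $X_i\in\mathcal X_0$,
\[
\E[\pi_i\mid X_i]=b_0^2g(X_i)\mathcal B(X_i)+o(b_0^2),\qquad\Var(\pi_i\mid X_i)\le Cb_0^2/N .
\]
This proves the second claim. It also shows that
\[
\av(\beta_i)-\av\big(\pi_i/g(X_i)\big)=o_\Pb(b_0^2+b_0N^{-1/2})=o_\Pb(b_0^2+1/N).
\]
The sum $(n-1)^{-1}\sum_{i\in I}\pi_i/g(X_i)$ is a $U$-statistic with mean $p_0B_1b_0^2+o(b_0^2)$. Its kernel vanishes away from $\mathcal X_0$ and is bounded by $Cb_0^{1-d}\one(\|x-x'\|_\infty\le b_0)$. Its variance is thus at most $C(b_0^2/n+b_0^2/(nN))$. Since $b_0n^{-1/2}=o(b_0N^{-1/2})$, the first claim follows.

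(b) By (\ref{design}), $\sum_{i\in I}|w_{ij}|\le C$ for every $j$. So both averages are linear forms in the errors with coefficients of order $1/n$.

(c) Write $\eps_j=\eps_j'+\eps_j''$, where both parts are centered, $\eps_j'$ is bounded, and $\eps_j''$ has arbitrarily small variance. Split $\Sigma_i$ accordingly. Under (\ref{design}), $N^2\E_n(\Sigma_i')^4$ is bounded and $N\E_n(\Sigma_i'')^2\le C\Var(\eps_1'')$. Hence the variables $N\Sigma_i^2$ are uniformly integrable given the design, which proves the second claim.

Each $\Sigma_i$ is conditionally independent of all but $CN$ of the others. After truncation at a fixed level, $\av(N\Sigma_i^2)$ therefore has conditional variance $O(N/n)=o(1)$. Uniform integrability removes the truncation, and $\av(N\E_n\Sigma_i^2)\to A$ in probability by the first display. \eop

\subsection*{Proof of Lemma \ref{L2}}

In this proof write $h=b_1$, $F=F_K$, $k=h^{-1}K(\cdot/h)$ and
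\[
k_i=k(\widehat\eps_i-u),\qquad\xi_i=k_i-F(u+\Delta_i),\qquad T=\sum_{i\in I}\xi_i .
\]
The function $F$ is bounded and Lipschitz, uniformly in $n$. Since $\Delta_i$ does not involve $\eps_i$, the variable $\xi_i$ is centered given $(\eps_l)_{l\ne i}$. Also $\E_n|k_i|\le C$ and $|\xi_i|\le C/h$.

\medskip\noindent{\it Step 1: joint densities.}
Let $D\subset I$ have at most three elements, and condition on the errors with indices outside $D$. Then
\[
\widehat\eps_D=(\mathrm{Id}-W_D)\eps_D-a_D,\qquad W_D=(w_{ij})_{i,j\in D},\qquad a_i=\beta_i+\sum_{l\notin D}w_{il}\eps_l .
\]
Here $\|W_D\|\le C/N$ and $\E_n|a_D|^2\le C$. Since $f$ is bounded and Lipschitz, a linear change of variables shows that the density $p_D$ of $(\mathrm{Id}-W_D)\eps_D$ satisfies
\begin{equation}\label{dens}
p_D\le C,\qquad\Big|p_D(y)-\prod_{i\in D}f(y_i)\Big|\le\frac{C(1+|y|)}N .
\end{equation}
In particular, $\E_n|\xi_i\xi_j|\le C$ for $i\ne j$.

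\medskip\noindent{\it Step 2: variance.}
Let $i\ne j$. If $w_{ji}=0$, then $\xi_j$ does not involve $\eps_i$, so $\E_n\xi_i\xi_j=0$. Otherwise take $D=\{i,j\}$ and let $\E'$ be the expectation under the conditioning of Step 1. By (\ref{dens}),
\[
\E'k_ik_j=F(u+a_i)F(u+a_j)+O\big((1+|a_D|)/N\big).
\]
The same formula holds for the conditional means of $k_iF(u+\Delta_j)$, $k_jF(u+\Delta_i)$ and $F(u+\Delta_i)F(u+\Delta_j)$. Indeed,
\[
F(u+\Delta_j)=F(u+a_j)+O(|\eps_i|/N),\quad\E'k_i=F(u+a_i)+O(1/N),\quad\E'|k_i\eps_i|\le C(1+|a_i|).
\]
The last bound holds because $|\eps_i|\le C+|\Delta_i|$ when $k_i\ne0$. The four leading terms cancel, so $|\E_n\xi_i\xi_j|\le C/N$. There are at most $CnN$ such pairs, and they contribute $O(n)$ in total. On the diagonal,
\[
h\E_n\xi_i^2=\E_n\int K^2(v)f(u+\Delta_i+hv)\,dv+O(h),\qquad\max_i\E_n\Delta_i^2\to0 .
\]
Thus $\E_nT^2\le Cn/h$. For the rest of the proof let $K=K_1$, $u=u_n$ and $c_n=(h/n_0)^{1/2}$. Then
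\begin{equation}\label{var}
c_n^2\E_nT^2\to s^2:=f(e)\int K_1^2 .
\end{equation}

\noindent{\it Step 3: influence of one error.}
Let $T^{(i)}$ be $\sum_{j\ne i}\xi_j$ computed with $\eps_i$ replaced by zero, and put $V_i=T-T^{(i)}$. We claim that
\begin{equation}\label{infl}
\E_n\big[|\xi_i|V_i^2\big]\le C/h^2 .
\end{equation}
We have $|V_i|\le C/h+C|\eps_i|+\sum_{j\ne i}d_j$, where
\[
d_j=|k(\widehat\eps_j-u)-k(\widehat\eps_j+w_{ji}\eps_i-u)|\le C/h ,
\]
and at most $CN$ indices $j$ have $w_{ji}\ne0$. Let $\Omega(y,t)=\int_{y-t}^{y+t}|k'|$. Then $\int\Omega(y,t)\,dy\le Ct/h$ and $d_j\le\Omega(\widehat\eps_j-u,C|\eps_i|/N)$.

Let $i,j,l$ be distinct. Step 1 with $D=\{j,l\}$ gives $\E_nd_jd_l\le C/(Nh)^2$. Now take $D=\{i,j,l\}$. If $k_id_jd_l\ne0$, then $|\widehat\eps_D|\le C+C|\eps_i|/N$, and hence $|\eps_D|\le C(1+|a_D|)$. On that event we may bound $d_j$ and $d_l$ through $\Omega(\cdot,t)$ with $t=C(1+|a_D|)/N$, which is fixed by the conditioning. Since $p_D\le C$, we get $\E_n|k_i|d_jd_l\le C/(Nh)^2$.

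The same two arguments without the index $l$ give $\E_n(1+|k_i|)d_j\le C/(Nh)$, and so $\E_n(1+|k_i|)d_j^2\le C/(Nh^2)$. Finally, $|\xi_i|\le C(1+|k_i|)$ and $\E_n(1+|k_i|)(h^{-2}+\eps_i^2)\le Ch^{-2}$. Summing these bounds proves (\ref{infl}).

\medskip\noindent{\it Step 4: normal limit.}
Put $\Gamma=c_n^2\sum_i\xi_iV_i$. Since $\E_n\xi_iT^{(i)}=0$, (\ref{var}) gives $\E_n\Gamma\to s^2$. Let $\Gamma_M$ be the same sum with the factors $\one(|V_i|\le M/h)$ inserted. By (\ref{infl}), $\E_n|\Gamma-\Gamma_M|\le C/M$. Terms $i$ and $j$ of $\Gamma_M$ are independent when $\|X_i-X_j\|_\infty>2b_0$. Using $\E_n\xi_i^2\le C/h$ and $\E_n|\xi_i\xi_j|\le C$, we find that the conditional variance of $\Gamma_M$ is at most
\[
CM^2n^{-2}(n/h+nN)\to0 .
\]
It follows that $\E_n|\Gamma-s^2|\to0$.

Let $W=c_nT$ and $\phi_n(t)=\E_n\exp(\ii tW)$. The variable $W-c_nV_i$ does not involve $\eps_i$. Hence, by (\ref{infl}) and uniformly for bounded $t$,
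\begin{align*}
\E_n[W\exp(\ii tW)]&=c_n\sum_i\E_n\big[\xi_i\{\exp(\ii tW)-\exp(\ii t(W-c_nV_i))\}\big]\\
&=\ii t\,\E_n[\Gamma\exp(\ii tW)]+O(c_n^3n/h^2).
\end{align*}
The last term is $O((nh)^{-1/2})$. So $\phi_n'(t)=-ts^2\phi_n(t)+o(1)$, and integration gives $\phi_n(t)\to\exp(-s^2t^2/2)$. \eop

\subsection*{Proof of Lemma \ref{L3}}

Fix a cube and a block. The block size $n'$ satisfies $n'b^d\asymp b^{-4}$. Let $z_i=(1,(X_i-x_0)/b)$, and let $\theta$ be the coefficient vector, in this basis, of the first-order Taylor polynomial of $m$ at $x_0$. The following sums run over the observations of the block that lie in the cube.

The matrix $(n'b^d)^{-1}\sum z_iz_i^\top$ has mean at least $c\,\mathrm{Id}$, and its entries have variance $O(b^4)$. The entries of $(n'b^d)^{-1}\sum z_i(Y_i-z_i^\top\theta)$ have mean $O(b^2)$ and variance $O(b^4)$. By Chebyshev's inequality, the least squares coefficients are within $Cb^2$ of $\theta$ with probability at least $3/4$. By Hoeffding's inequality, this holds for more than half of the blocks, except with probability $n^{-2}$. The medians are then within $Cb^2$ of the coordinates of $\theta$. There are at most $n$ cubes, so a union bound and Taylor's formula finish the proof. \eop

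\subsection*{Proof of Lemma \ref{L4}}

Put $M=n^2a^d$. We have $ab\asymp h_0$, $h\asymp\ell h_0$ and $h_0^{d+11}=n^{-(3d+10)/(d+4)}$. Hence
\[
Mh^{11}/\delta\asymp n^2h_0^{d+11}b^{-d-2}\ell^{11}\asymp\ell^{11-(d+2)/(d+4)} .
\]
Together with $\kappa_d<2/5$ and Lemma \ref{L3}, this gives
\begin{equation}\label{scales}
M\ge\delta h^{-11},\qquad nh^5\ge1,\qquad|\Delta(x)-\Delta(x')|\le Ch/\ell\quad\text{for }x\sim x' .
\end{equation}

\noindent{\it Step 1: moments of $U(H)$.}
For $x\sim x'$, let $H_{x,x'}=H(\eps-\Delta(x),\eps'-\Delta(x'))$, where $\eps'$ is an independent copy of $\eps$. Then $\E U(H)$ is the integral of $\E H_{x,x'}$ against the positive measure
\[
a^{-d}\one(x\sim x')g(x)g(x')\,dx\,dx' .
\]
The mass of this measure is $\E U(1)$ and lies in $[1/L,L]$. Also $a^{-d}\int\one(x\sim x')g(x')\,dx'\le L$. Hoeffding's variance formula and Jensen's inequality therefore give
\begin{equation}\label{Uvar}
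\Var U(H)\le\frac Cn\sup_{x\sim x'}\E\big(\E[H_{x,x'}\mid\eps]\big)^2+\frac CM\sup_{x\sim x'}\E H_{x,x'}^2 .
\end{equation}
For $H=1$ and $H=(y-y')^2/2$, the right side is at most $C(1/n+1/M)\le Ch^4$. For the second kernel, $\E H_{x,x'}=\sigma^2+O(h^2)$. Since $\overline{r^2}=\sigma^2+\mu_2+O_\Pb(n^{-1/2})$, we get $\widehat\mu_2-\mu_2=O_\Pb(h^2)$.

\medskip\noindent{\it Step 2: the mean of $U_j$.}
Write $\|G\|_\omega^2=\int\omega G^2$ and $Q_j=\|G_j\|_\omega^2$. The inequality $\omega(u-v)\le(1+|v|/\delta)^2\omega(u)$ gives
\begin{equation}\label{shift}
(1+|v|/\delta)^{-1}\|G\|_\omega\le\|G(\cdot+v)\|_\omega\le(1+|v|/\delta)\|G\|_\omega .
\end{equation}
The Fourier transform of $G_j$ vanishes outside $[-1/t_j,1/t_j]$, so $G_j=\Psi_{t_j/2}*G_j$. Recall that $t_j\le\delta$. Minkowski's inequality with (\ref{shift}), and the Cauchy--Schwarz inequality, give respectively
\begin{equation}\label{bern}
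\|G_j'\|_\omega\le Ct_j^{-1}Q_j^{1/2},\qquad\sup_{|u-e|\le C_0\delta}G_j(u)^2\le CQ_j/t_j .
\end{equation}
For $H=H_j$, the independence of the errors yields
\[
\E H_{x,x'}=\int\omega(u)G_j(u+\Delta(x))G_j(u+\Delta(x'))\,du
=\|G_j(\cdot+\Delta(x))\|_\omega^2+O(Q_j/\ell).
\]
The last step uses (\ref{scales}), (\ref{shift}), (\ref{bern}) and $h\le t_j$. By (\ref{shift}) and $|\Delta|\le C_0\delta$, we conclude that
\[
cQ_j\le\E U_j\le CQ_j .
\]
The first bound on $S$ now follows from (\ref{bern}).

The moments of $\Lambda_j$ of orders $0$, $1$ and $2$ vanish, so $|G_j|\le Ct_j^k$ on $\mathcal P_k$. As $\int\omega=2\delta$, we obtain the third bound:
\[
S\le C\sum_j(\delta/t_j)^{1/2}t_j^k\le C\delta^k .
\]

\noindent{\it Step 3: the fluctuation of $U_j$.}
We have $\|\Lambda_j\|_1\le C$, $\|\Lambda_j\|_2^2\le C/t_j$, $\omega\le1$ and $f\le L$. Let $\widetilde\Lambda_j(y)=\Lambda_j(-y)$. For $H=H_j$, Young's inequality gives
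\begin{align*}
\E\big(\E[H_{x,x'}\mid\eps]\big)^2&\le L\|\Lambda_j\|_1^2\,\|\omega G_j(\cdot+\Delta(x'))\|_2^2\le CQ_j,\\
\E H_{x,x'}^2&\le L^2\iint\omega(u)\omega(u')\,(\Lambda_j*\widetilde\Lambda_j)(u-u')^2\,du\,du'\le C\delta/t_j .
\end{align*}
Put $s_j=(\E U_j)^{1/2}$ and $\eta_j=n^{-1/2}+(\delta/(Mt_j))^{1/4}$. By (\ref{Uvar}), $\E|U_j-s_j^2|\le C(s_j\eta_j+\eta_j^2)$. We bound $|(U_j^+)^{1/2}-s_j|$ by $|U_j-s_j^2|/s_j$ if $s_j\ge\eta_j$, and by $|U_j-s_j^2|^{1/2}$ otherwise. In both cases its mean is at most $C\eta_j$. Summing two geometric series and using (\ref{scales}),
\[
\E|\widehat S-S|\le C\sum_{j=0}^J\frac{\eta_j}{\sqrt{t_j}}
\le\frac C{\sqrt{nh}}+C\Big(\frac\delta{Mh^3}\Big)^{1/4}\le Ch^2 .
\]
This is the second bound. \eop

\subsection*{Proof of Lemma \ref{L5}}

Write $q(y)=\int\exp(\ii ty)\widehat q(t)\,dt$, where $|\widehat q|\le Ch^3$ and $\widehat q$ is supported in $\{1\le h|t|\le2\}$. Integrating against $\varphi(y)$ and $y\varphi(y)$ proves the first assertion.

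If $d\le6$, take $m_n=0$. The chi-square divergence for one observation is $O(h^5)=o(1/n)$, which proves (b).

Let $d\ge7$. In this proof only, set
\[
b=1/\lceil n^{1/(d+4)}\rceil,\qquad N=nb^d\asymp b^{-4},\qquad\tau=b^2/\ell,\qquad a=bh\ell^2/\tau,\qquad\epsilon_n=\exp(-\ell^2).
\]
For $d\ge7$, $\kappa_d$ is the larger of $4/(d+4)$ and $(6d+20)/\{(d+4)(d+11)\}$. Therefore
\begin{equation}\label{lowscales}
\tau\ge ch\ell^2,\quad N\tau^2\to0,\quad Nh^5\to0,\quad
\frac{n^2a^dh^{11}}\tau=n^2h^{d+11}b^{-d-2}\ell^{3d+1}\le C\ell^{-32}.
\end{equation}

\noindent{\it Step 1: the random regression function.}
Let $\chi$ be smooth, equal to one on $[0,1]^d$ and supported in $(-1,2)^d$. Define
\[
m_n(x)=\sum_{j\in\{0,\dots,1/b-1\}^d}\chi(x/b-j)\Big\{\vartheta_{j0}+\sum_{k=1}^d\vartheta_{jk}(x_k/b-j_k)\Big\},
\]
with independent $N(0,\tau^2)$ coefficients. This function and its derivatives up to order two are bounded by $Cb^{-2}\max|\vartheta_{jk}|=O_\Pb(\ell^{-1/2})$. This proves (a).

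By Chernoff's bound, with probability tending to one each cube $\mathcal C_j=b(j+[0,1]^d)$ contains $n_j\le2N$ covariates. The design has the same law under $P_0$ and $P_1$. We may thus condition on an allocation of the observations to the cubes with this property, and all bounds below are uniform in the allocation. The $X_i$ are then independent and uniform in their cubes.

Write $(m_n(X_i))_{i\le n}=\Phi\vartheta$. The absolute row sums of $\Phi$ are at most $C$ and its absolute column sums are at most $CN$. So $\tau^2\|\Phi\|^2\le CN\tau^2\to0$.

\medskip\noindent{\it Step 2: a formula for the second moment.}
Under both hypotheses, reveal the additional vector
\[
Y^\circ=(\tau^{-2}\mathrm{Id}-\Phi^\top\Phi)^{1/2}\vartheta+\eps^\circ ,
\]
where $\eps^\circ$ is an independent standard normal vector. This can only increase the total variation distance. With $\eps=Y-\Phi\vartheta$, the likelihood ratio is $z_n^{-n}\mathcal L$, where
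\[
\mathcal L=\E_0\Big[\prod_i(1+q(\eps_i))\,\Big|\,X,Y,Y^\circ\Big].
\]
Since $z_n^n\to1$, it suffices to prove that $\E_0\mathcal L^2\le1+o(1)$.

Under $P_0$ the posterior law of $\vartheta$ is normal with covariance $\tau^2\mathrm{Id}/2$. Let $\vartheta'$ be a conditionally independent draw from this law, and put $\eps'=Y-\Phi\vartheta'$. The vector $(\vartheta'-\vartheta)/2$ has law $N(0,\tau^2\mathrm{Id}/4)$ and is independent of $(X,Y,Y^\circ,\vartheta+\vartheta')$. Given $X$, the vectors $D=(\eps-\eps')/2$ and $\eta=(\eps+\eps')/2$ are therefore independent, and their sum $\eps$ is standard normal. It follows that
\[
D\sim N(0,\Sigma),\qquad\eta\sim N(0,\mathrm{Id}-\Sigma),\qquad\Sigma=\tau^2\Phi\Phi^\top/4 ,
\]
and
\[
\E_0[\mathcal L^2\mid X]=\E\Big[\prod_i(1+q(\eta_i+D_i))(1+q(\eta_i-D_i))\,\Big|\,X\Big].
\]
The density of $\eta$ at $y$ equals $\E\prod_i\varphi(y_i-\ii Z_i)$, with $Z\sim N(0,\Sigma)$. To check this standard Gaussian identity, note that the product equals $\exp(\ii y^\top Z+|Z|^2/2)\prod_i\varphi(y_i)$, and diagonalize $\Sigma$. All integrals converge absolutely because $\|\Sigma\|\le1/2$. Define
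\[
\gamma(u,z)=\int\varphi(y-\ii z)\big\{q(y+u)+q(y-u)+q(y+u)q(y-u)\big\}\,dy .
\]
Since $\int\varphi(y-\ii z)\,dy=1$, we obtain $\E_0[\mathcal L^2\mid X]=\E[\prod_i(1+\gamma(D_i,Z_i))\mid X]$.

We may take $D_i=D(X_i)$ and $Z_i=Z(X_i)$, where the functions $D(\cdot)$ and $Z(\cdot)$ are independent copies of $m_n/2$, independent of the design. Integrating over the positions of the covariates in their cubes gives
\begin{equation}\label{second}
\E_0\mathcal L^2=\E\prod_j(1+\gamma_j)^{n_j},\qquad
\gamma_j=b^{-d}\int_{\mathcal C_j}\Gamma(x)\,dx,\qquad\Gamma(x)=\gamma(D(x),Z(x)).
\end{equation}

\noindent{\it Step 3: bounds for $\gamma$.}
For real $t$ and $z$,
\[
\int\varphi(y-\ii z)\exp(\ii ty)\,dy=\exp(-t^2/2-tz)\le\exp(z^2-t^2/4).
\]
So the two linear terms of $\gamma$ are bounded in modulus by $C\exp(z^2-1/(4h^2))$. The quadratic term is bounded by $\exp(z^2/2)\int|q(y+u)q(y-u)|\,dy$. This last integral is at most $Ch^5$, and its integral over $u$ is at most $Ch^6$.

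Let $V$ be normal, with any mean and with standard deviation $v\in[h\ell,1]$. The mean of the quadratic term at $u=V$ is bounded in modulus by
\[
\exp(z^2)\iint|\widehat q(t)\widehat q(t')|\exp\Big(-\frac{v^2(t-t')^2}2-\frac{(t+t')^2}4\Big)\,dt\,dt' .
\]
On the support of the integrand, one of $|t-t'|$ and $|t+t'|$ is at least $2/h$. Altogether,
\begin{equation}\label{gam}
\begin{gathered}
|\gamma(u,z)|\le Ch^5\exp(z^2),\qquad|\E\gamma(V,z)|\le C\epsilon_n\exp(z^2),\\
\E|\gamma(V,z)|^2\le Ch^{11}v^{-1}\exp(2z^2).
\end{gathered}
\end{equation}

On $\mathcal C_j$, the function $D$ is the sum of two independent Gaussian functions. One of them is an affine function of $x/b-j$ with independent $N(0,\tau^2/4)$ coefficients. Hence $\tau^2/4\le\Var D(x)\le C\tau^2$, and the same holds for $Z(x)$. By (\ref{lowscales}) and (\ref{gam}),
\[
|\E\Gamma(x)|\le C\epsilon_n,\qquad\E|\Gamma(x)|^2\le Ch^{11}/\tau .
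\]
For $x,x'\in\mathcal C_j$, the same decomposition gives
\[
\Var(D(x)\mid D(x'))\ge\frac{\tau^2}4\min_{\lambda\in\R}\big|(1,x/b-j)-\lambda(1,x'/b-j)\big|^2\ge c\tau^2\frac{|x-x'|^2}{b^2} .
\]
If $|x-x'|\ge a$, this exceeds $(h\ell)^2$. Conditioning on $D(x')$ and $Z$ and applying (\ref{gam}), we then get $|\E\,\Gamma(x)\overline{\Gamma(x')}|\le C\epsilon_n$. The remaining pairs form a fraction at most $C(a/b)^d$ of $\mathcal C_j\times\mathcal C_j$, and for them we use the Cauchy--Schwarz inequality. Thus
\begin{equation}\label{gamj}
|\E\gamma_j|\le C\epsilon_n,\qquad\E|\gamma_j|^2\le C(a/b)^dh^{11}/\tau+C\epsilon_n .
\end{equation}

\noindent{\it Step 4: the product over the cubes.}
Let $p=3^d$ and $Z_j^*=\sup_{\mathcal C_j}|Z|$. On $\{Z_j^*\le1\}$ we have $n_j|\gamma_j|\le CNh^5\to0$, and so
\[
|1+\gamma_j|^{pn_j}\le\exp\big(pn_j(\operatorname{Re}\gamma_j+|\gamma_j|^2/2)\big)
\le1+pn_j\operatorname{Re}\gamma_j+CN^2|\gamma_j|^2 .
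\]
For $C$ large, the last expression is nonnegative on the whole probability space.

On $\{Z_j^*>1\}$, (\ref{gam}) gives $|1+\gamma_j|\le\exp((Z_j^*)^2)$. Moreover $Z_j^*\le C\tau|\zeta|$ for a standard normal vector $\zeta$ of bounded dimension. Since $N\tau^2\to0$, this event contributes at most $C\exp(-c/\tau^2)\le C\epsilon_n$ to the mean of $|1+\gamma_j|^{pn_j}$. With (\ref{gamj}), we obtain
\[
\E|1+\gamma_j|^{pn_j}\le1+CN^2\big((a/b)^dh^{11}/\tau+\epsilon_n\big).
\]
The variable $\gamma_j$ involves only the coefficients with indices $j'$ such that $\|j'-j\|_\infty\le1$. The variables $\gamma_j$ are thus independent within each of the $p$ classes of indices modulo $3$. H\"older's inequality across these classes, (\ref{second}) and (\ref{lowscales}) give
\[
\E_0\mathcal L^2\le\prod_j\big(\E|1+\gamma_j|^{pn_j}\big)^{1/p}
\le\exp\Big(\frac{Cn^2a^dh^{11}}\tau+Cn^2\epsilon_n\Big)\to1 .
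\]
This proves (b). \eop

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Akritas, M.G. and Van Keilegom, I. (2001). Non-parametric estimation of the residual distribution. {\it Scand. J. Statist.} 28.
\item Aronow, P.M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
\item Delaigle, A., Hall, P. and Meister, A. (2008). On deconvolution with repeated measurements. {\it Ann. Statist.} 36.
\item Dobriban, E., Mukherjee, R., Robins, J.M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.
\item Efromovich, S. (2005). Estimation of the density of regression errors. {\it Ann. Statist.} 33.
\item Gy\"orfi, L. and Walk, H. (2013). Rate of convergence of the density estimation of regression residual. {\it Statistics \& Risk Modeling} 30.
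\item Ingster, Yu.I. and Suslina, I.A. (2003). {\it Nonparametric Goodness-of-Fit Testing Under Gaussian Models.} Springer.
\item Li, K.-C. (1989). Honest confidence regions for nonparametric regression. {\it Ann. Statist.} 17.
\item Low, M.G. (1997). On nonparametric confidence intervals. {\it Ann. Statist.} 25.
\item Nemirovsky, A.S. and Yudin, D.B. (1983). {\it Problem Complexity and Method Efficiency in Optimization.} Wiley.
\item Neumeyer, N. and Van Keilegom, I. (2010). Estimating the error distribution in nonparametric multiple regression with applications to model testing. {\it J. Multivariate Anal.} 101.
\item Plancade, S. (2009). Estimation of the density of regression errors by pointwise model selection. {\it Math. Methods Statist.} 18.
\item Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.
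\item Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. {\it Ann. Statist.} 34.
\item Samb, R. (2011). Nonparametric kernel estimation of the probability density function of regression errors using estimated residuals. arXiv:1108.1945.
\item Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. {\it Ann. Statist.} 48.
\item Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. {\it Proc. Sixth Berkeley Symp.} 2.
\item Tikhomirov, A.N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. {\it Theory Probab. Appl.} 25.
\item Wang, L., Brown, L.D., Cai, T.T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. {\it Ann. Statist.} 36.
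\end{list}

\end{document}
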